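# Agnostic learning of stabilizer states in polynomial time with any linear quantum memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study proper agnostic learning of stabilizer states on $n$ qudits of prime dimension $p$, qubits included, when only $m$ qudits can be kept from one input copy to the next. For all fixed $\gamma,\tau>0$ and large $n$, memory $m\ge\gamma n$ suffices for polynomial time. From copies of any mixed state with stabilizer overlap $F\ge\tau$, the learner finds a stabilizer state of overlap at least $F-\varepsilon$. The degree of the polynomial depends on $\gamma$ and $\tau$, and the copy bound does not depend on $p$. Earlier polynomial-time learners either store a whole copy or require $F>\sqrt{2/3}$. At fixed overlap promise, accuracy, confidence and local dimension, we obtain time $\exp(\widetilde O(\min\{n/m,\sqrt n\}))$ for every $0\le m\le n$. The same bounds hold for estimating stabilizer fidelity to constant accuracy.

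The main tool is a classical decoder that partially recovers a subspace from samples covering a dense part of it, in the presence of arbitrary outliers. It interpolates one polynomial through all the samples and extracts a linear constraint from a Taylor expansion. An escape bound and stabilizer bootstrapping then turn approximate stabilizer groups into an optimizer.

**Keywords.** Stabilizer states; agnostic learning; quantum memory; subspace recovery.

**Mathematics Subject Classification (2020).** 81P45, 68Q12, 68Q32.

## 1 Introduction and results

Our main conclusion is that an arbitrarily small constant fraction of one copy is enough quantum memory to learn the closest stabilizer state in polynomial time, at any constant overlap. It follows from a tradeoff between memory and time, valid for mixed inputs in every prime dimension.

Let $\rho$ be a density operator on $(\mathbb C^p)^{\otimes n}$, and put

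$$F=F_{\rm stab}(\rho)=\max_s\langle s|\rho|s\rangle,$$

where $s$ runs over pure stabilizer states. A *$(\tau,\varepsilon,\delta)$-learner* receives independent copies of any $\rho$ with $F\ge\tau$. With probability at least $1-\delta$ it must describe a stabilizer state of overlap at least $F-\varepsilon$. Throughout, $0<\tau\le1$, $0<\varepsilon,\delta<1$ and

$$L=\log(2/\tau).$$

Following Arunachalam and Schatzki [4], a learner has *memory $m$* if copies arrive one at a time and it holds at most $m$ qudits whenever a new copy arrives. Classical memory is unrestricted. The constants $C$ and $C_0$ below, and all implied constants in the theorems, are absolute.

**Theorem 1.1 (Time and memory).** *Let $p$ be any prime and suppose $CL^2\log(2n)\le m\le n$. Put*

$$E=L^2\,\frac nm\,\log\frac{4Ln}{m}.$$

*There is a $(\tau,\varepsilon,\delta)$-learner with memory $m$ that uses*

$$n^{O(E)}\,\varepsilon^{-2}\log^2(2/\delta) \tag{1}$$

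*copies. Its gate count and classical time are at most $n^{O(E)}\,\mathrm{poly}(p,\varepsilon^{-1},\log(2/\delta))$.*

For $m\ge\gamma n$, with $\gamma$ and $\tau$ fixed, this is polynomial time. It is quasipolynomial in $n$ when $m\ge n/\mathrm{polylog}\,n$ and $\tau\ge1/\mathrm{poly}(n)$.

At fixed $p$ and $\tau$, adaptivity can replace about $\sqrt n$ qudits of memory.

**Theorem 1.2 (No memory).** *Let $p$ be any prime and suppose $n\ge CL^4$. There is a $(\tau,\varepsilon,\delta)$-learner with memory $0$ whose copies, gates and classical time are at most*

$$(np)^{O(L^2\sqrt n)}\,\mathrm{poly}(\varepsilon^{-1},\log(2/\delta)). \tag{2}$$

With $p,\tau,\varepsilon,\delta$ fixed, the two theorems give time $\exp(\widetilde O(\min\{n/m,\sqrt n\}))$ for every $m$. Here $\widetilde O$ hides powers of $\log n$. Corollary 6.2 gives the corresponding results for fidelity estimation and tolerant testing.

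Both learners rest on a classical theorem. Call a probability law $\mu$ on $\mathbb F_p^N$ *$\alpha$-dense* on a subspace $A$ if

$$\sum_{x\in A}\min\{\mu(x),1/|A|\}\ge\alpha .$$

Such a law may miss most of $A$, and it is arbitrary outside $A$. Write $\operatorname{Ann}A$ for the space of linear functionals vanishing on $A$.

**Theorem 1.3 (Dense-subspace decoder).** *Let $d,g$ be positive integers with $N/2\le d\le N-g$, and let $0<\alpha\le1$. Put*

$$\Lambda=\log(2/\alpha),\qquad b=\Lambda^2\bigl(1+\log_p(2\Lambda N/g)\bigr),$$

*and suppose $g\ge C_0b$. There is an algorithm that takes these parameters and $N^{O(bN/g)}$ independent samples of $\mu$, runs in time $N^{O(bN/g)}\,\mathrm{poly}(p)$, and outputs a space $K$ of linear functionals. For each subspace $A$ of dimension at most $d$ on which $\mu$ is $\alpha$-dense, with probability at least $N^{-O(b)}$,*

$$\dim K\ge N-d-g,\qquad |K:K\cap\operatorname{Ann}A|\le\alpha^{-2}. \tag{3}$$

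**Prior work and quantitative increment.** Chen, Gong, Ye and Zhang [2] introduced stabilizer bootstrapping and obtained polynomial time at every constant overlap for mixed qubit states. Qi, Xu, Feng and Li [3] treated pure states in odd prime dimension. Our starting point is the paper of Schubr [1], which treats mixed states in odd prime dimension with a copy bound uniform in $p$. These learners all measure whole copies jointly, so they use memory at least $n$.

For restricted memory, Arunachalam and Schatzki [4] introduced partial Bell sampling and used it to learn and test exact stabilizer states. They asked for an efficient tolerant tester in this model [4, Section 1.5]. Bittel, Eisert, Gong, Mele and Schatzki [5, Theorems III.1 and IV.1] gave a polynomial-time learner and tester with no memory for qubit inputs of overlap above $\sqrt{2/3}$. Their threshold is the point at which their bound on the drift of an adaptive walk changes sign. Theorem 1.1 removes the threshold for any linear amount of memory.

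Such a memory cannot imitate general two-copy measurements. With $m=0.99n$, purity testing still needs exponentially many copies, and stabilizer testing needs $\Omega(n)$ copies [4]. The specific obstacle for bootstrapping is that a partial Bell sample identifies a Weyl label only modulo a space of size $p^{n-m}$. One therefore cannot check a sample by measuring its label. Theorem 1.3 extracts information without checking individual samples.

**Table 1:** Proper learners. Time is shown at fixed $p,\tau,\varepsilon,\delta,\gamma$.

| Source | Input / local dimension | Overlap | Memory | Time |
|---|---|---|---|---|
| Chen et al. [2] | Mixed / $p=2$ | Any $\tau>0$ | $n$ | $\mathrm{poly}(n)$ |
| Schubr [1] | Mixed / odd $p$ | Any $\tau>0$ | At least $n$ | $\mathrm{poly}(n)$ |
| Arunachalam–Schatzki [4] | Stabilizer / $p=2$ | $F=1$ | Any $m\ge1$ | $\mathrm{poly}(n)$ |
| Bittel et al. [5] | Mixed / $p=2$ | $\tau>\sqrt{2/3}$ | $0$ | $\mathrm{poly}(n)$ |
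| Theorem 1.1 | Mixed / every prime | Any $\tau>0$ | $\gamma n$, any $\gamma>0$ | $\mathrm{poly}(n)$ |
| Theorem 1.2 | Mixed / every prime | Any $\tau>0$ | $0$ | $n^{O(\sqrt n)}$ |

The closest classical result is due to Chen, De and Vijayaraghavan [6]. They recover two nested subspaces of $\mathbb F_2^N$, with a constant-factor gap in dimension, from a mixture of their uniform laws. This includes a case of learning subspaces with noise [7]. Lifting samples to higher degree appears in [6] and, over the reals, in [8]. Differentiating a fitted polynomial to obtain normal vectors goes back to generalized principal component analysis [9]. Interpolating through good and bad points alike is familiar from list decoding [10]. Theorem 1.3 combines these ideas and handles arbitrary outliers together with nonuniform inliers, in every characteristic. An agnostic quantum input produces both.

**Operation model and parameters.** We use exact Clifford gates, projective Weyl measurements, finite-field arithmetic and uniform random choices. Standard Clifford synthesis [11] costs $\mathrm{poly}(n,p)$. Quantum information is carried across at most three consecutive copies. Every loop has a fixed cap, so the resource bounds hold even when the promise fails. Logarithms without a subscript are natural.

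Section 2 constructs the sampler and Section 3 proves the decoding theorem. Section 4 shows how to finish from an approximate stabilizer group. Sections 5 and 6 find such a group, with and without memory.

## 2 Weyl conventions and a sampler with bounded memory

Put $D=p^n$, $\omega=e^{2\pi i/p}$ and $V=\mathbb F_p^{2n}$, with symplectic form $[\cdot,\cdot]$. The Weyl operators satisfy $W_uW_v=\omega^{[u,v]}W_vW_u$. For odd $p$ we normalize them by $W_uW_v=\omega^{[u,v]/2}W_{u+v}$. For $p=2$ they are the Hermitian Pauli operators. Orthogonal complements in $V$ are symplectic. To *measure* an isotropic subspace is to measure the joint eigenspaces of its Weyl operators.

For the analysis, fix an optimizer $s$ and let $S$ be its Lagrangian. The *index* of a subspace $U\le V$ is

$$\operatorname{ind}U=|U:U\cap S|.$$

It is the size of the image of $U$ in $V/S$. Hence it is monotone under inclusion and submultiplicative under sums.

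We use the overlap law and the weighted convolution of [1]. Set $\chi(u)=\operatorname{Tr}(\rho W_u)$ and

$$A_\rho(x)=D^{-1}\operatorname{Tr}(\rho W_x\rho W_x^\dagger).$$

This function is nonnegative. Expanding $\rho$ in Weyl operators gives $\sum_xA_\rho(x)\omega^{[u,x]}=|\chi(u)|^2$, so it is a probability law.

Choose nonzero weights $t_1,\dots,t_r\in\mathbb F_p$ with $\sum_i t_i^2=0$. We take $r=2$ when $p=2$ or $p\equiv1\pmod4$, and $r=3$ otherwise [1, 12]. Let $B_\rho$ be the law of $\sum_i t_iX_i$ for independent $X_i\sim A_\rho$. Its Fourier coefficients are

$$\widehat B_\rho(u)=\prod_{i=1}^r|\chi(t_iu)|^2. \tag{4}$$

For qubits, $B_\rho$ is the Bell difference law.

**Lemma 2.1 (Mass and escape).** *If $F\ge\tau$, then for all $x\in V$ and all proper subspaces $T<S$,*

$$B_\rho(x)\le1/D,\qquad B_\rho(S)\ge\tau^6,\qquad B_\rho(S\setminus T)\ge\tau^6/6. \tag{5}$$

*Proof.* We have $A_\rho\le1/D$, and convolution preserves this bound. Averaging conjugations by $W_x$ over $x\in S$ dephases in the eigenbasis of $S$. In that basis, $A_\rho(S)=\sum_z\rho_{zz}^2\ge F^2$. Thus $B_\rho(S)\ge F^{2r}\ge\tau^6$.

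For odd $p$, Theorem 1.2 of [1] states that $B_\rho(S\setminus T)\ge(p-1)F^{2r}/(4p)$ for every mixed $\rho$, optimizing Lagrangian $S$ and proper $T<S$. This gives the last inequality.

For $p=2$, bounds of this kind are in [2]. We check our constant by the block argument of [1]. It suffices to treat a hyperplane $T$, and we may take $s=|0^n\rangle$ and $T=\operatorname{span}(Z_2,\dots,Z_n)$. Fixing the last $n-1$ bits gives $2\times2$ diagonal blocks of $\rho$, each of the form

$$\sigma=\tfrac t2(I+xX+yY+zZ),\qquad t\ge0,\quad x^2+y^2+z^2\le1.$$

Such a block contributes $\frac12\operatorname{Tr}\sigma^2$ to $A_\rho(T)$. Its contribution to $A_\rho(S\setminus T)$ is $t^2(1+z^2-x^2-y^2)/4\ge0$.

In the block containing $s$, we have $F=t(1+z)/2$, and optimality gives $|x|,|y|\le z$. Averaging $x^2+y^2\le2z^2$ with $x^2+y^2\le1-z^2$ shows that the second contribution is at least $t^2(1+z^2)/8\ge F^2/4$. The first is at least $F^2/2$. Hence

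$$B_\rho(S\setminus T)\ge2A_\rho(T)A_\rho(S\setminus T)\ge F^4/4.\qquad\square$$

The weighted measurement acts separately at each qudit position. It therefore has a partial version, which for qubits is the partial Bell sampling of [4].

**Lemma 2.2 (Quotient sampler).** *Let $M$ be a known isotropic subspace of dimension at least $n-m$. With memory $m$ and at most six copies, one can sample the image of $B_\rho$ in $V/M$. If $F\ge\tau$, this image is $\tau^6$-dense on $(S+M)/M$.*

*Proof.* Put $R_u=\bigotimes_iW_{t_iu}$ for odd $p$. For $p=2$ put $R_u=W_u\otimes\overline{W_u}=\pm W_u\otimes W_u$. In both cases $R_uR_v=R_{u+v}$. Measuring the $R_u$ with $u\in M^\perp$ on $\rho^{\otimes r}$ gives a character of $M^\perp$, which is an element of $V/M$. The difference of two independent outcomes has Fourier coefficients (4) on $M^\perp$. It therefore has the required law.

To implement this measurement, apply a Clifford to each arriving copy so that $M=\operatorname{span}(Z_{j+1},\dots,Z_n)$, where $j\le m$. Measure the last $n-j$ qudits at once in the computational basis. It remains to measure $R_u$ for labels supported on the first $j$ positions.

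If $r=2$, store those $j$ qudits until the second copy arrives. If $r=3$, do the same, and observe that the operators $W_{t_1u}\otimes W_{t_2u}$ have commutation form

$$(t_1^2+t_2^2)[u,v]=-t_3^2[u,v].$$

This form is nondegenerate. A Clifford on the $2j$ available qudits therefore moves all these operators onto $j$ of them. Keep those $j$ qudits and finish with the third copy.

Finally, push forward the restriction of $B_\rho$ to $S$. By (5), it has mass at least $\tau^6$. Each point of $A=(S+M)/M$ receives at most $|S\cap M|/D=1/|A|$. □

Let $\lambda_M$ be the law of $y+h$, where $y\sim B_\rho$ and $h$ is independent and uniform in $M$. We sample it by lifting the output of Lemma 2.2 uniformly to $V$.

We identify the dual of $V/M$ with $M^\perp$. The annihilator of $(S+M)/M$ is then $M^\perp\cap S$. Thus, when Theorem 1.3 is applied to the quotient sampler with $\alpha=\tau^6$, a successful output satisfies

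$$K\le M^\perp,\qquad \operatorname{ind}K\le\tau^{-12}. \tag{6}$$

## 3 Decoding a dense subspace among arbitrary outliers

This section is classical. Write $\mathrm{Unif}(A)$ for the uniform law on $A$. The first step is a Bogolyubov-type argument. Random scalars make its bounds independent of $p$.

**Lemma 3.1 (Smoothing).** *There are an integer $j=O(\Lambda)$ and a number $\kappa\ge\exp(-O(\Lambda^2))$, depending only on $\alpha$, with the following property. Let $\mu$ be $\alpha$-dense on $A$, and put*

$$Y=\sum_{i=1}^jc_i(X_i-X_i'),$$

*where all variables are independent, $X_i,X_i'\sim\mu$, and $c_i$ is uniform in $\mathbb F_p^\times$. Then the law of $Y$ is pointwise at least $\kappa\,\mathrm{Unif}(A')$ for a subspace $A'\le A$ with $|A:A'|\le\alpha^{-2}$.*

*Proof.* Put $\nu(x)=\min\{\mu(x),1/|A|\}$ on $A$. Start with $\Omega=A$. Whenever an affine hyperplane of $\Omega$ carries at least three quarters of $\nu(\Omega)$, replace $\Omega$ by that hyperplane. After $i$ steps,

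$$\alpha(3/4)^i\le\nu(\Omega)\le p^{-i},$$

so $(3p/4)^i\le1/\alpha$. Now $p\le(3p/4)^2$ and $4/3\le3p/4$. The process therefore stops at a coset $\Omega$ of a subspace $A'$ with

$$|A:A'|\le\alpha^{-2},\qquad\nu(\Omega)\ge\alpha^2.$$

Let $\eta$ be $\nu$ conditioned on $\Omega$ and translated to $A'$. Take independent $X,X'\sim\eta$ and a uniform $c\in\mathbb F_p^\times$. The Fourier coefficient of $c(X-X')$ at a functional $z$ on $A'$ is

$$\phi(z)=\mathbb E_c|\widehat\eta(cz)|^2=\frac{p\Pr[z(X)=z(X')]-1}{p-1}.$$

It lies between $0$ and $\Pr[z(X)=z(X')]$. By the stopping rule, $\phi(z)\le3/4$ for $z\ne0$. Parseval's identity gives

$$\sum_z\phi(z)=|A'|\sum_x\eta(x)^2\le\alpha^{-2}.$$

Choose the least $j$ with $(3/4)^{j-1}\alpha^{-2}\le1/2$. Then $\sum_{z\ne0}\phi(z)^j\le1/2$. By Fourier inversion, the sum of $j$ independent copies of $c(X-X')$ has law at least $\frac12\mathrm{Unif}(A')$.

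The law $\mu$ dominates $\alpha^2$ times a translate of $\eta$, and the translation cancels in differences. So $\kappa=\alpha^{4j}/2$ works. □

A polynomial may vanish on a subspace to high order, so its gradient there need not give a constraint. We use its lowest Taylor term instead.

**Lemma 3.2 (Extracting a linear form).** *Let $q$ be a power of $p$ and $1\le\ell\le q/2$. There is a procedure that takes a nonzero $P\in\mathbb F_q[x_1,\dots,x_w]$ of degree at most $\ell$ and points $\xi_1,\dots,\xi_t$, and returns a nonzero linear form. Its time is polynomial in $\binom{w+\ell}{\ell}$, $t$ and $q$. If $P$ restricts to the zero polynomial on a subspace $A$, and the points are independent and uniform in $A$, then the form vanishes on $A$ with probability at least $1-2^{-t}$.*

*Proof.* For each $i$, compute the nonzero homogeneous part of lowest degree in $P(\xi_i+x)$. Let $Q$ be one of least degree among these $t$ polynomials. If $Q$ is constant, return $x_1$. Otherwise repeat the following step until $Q$ is linear, and return it.

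- If some partial derivative of $Q$ is nonzero, replace $Q$ by that derivative.
- If all partial derivatives vanish, then $Q$ is a $p$-th power, because $\mathbb F_q$ is perfect. Replace $Q$ by its $p$-th root.

Each step lowers the degree and leaves a nonzero homogeneous polynomial of positive degree.

For correctness, choose linear coordinates $(u,v)$ in which $A=\{v=0\}$. Write

$$P(u,v)=\sum_{|I|\ge h}c_I(u)v^I,$$

where some $c_I$ with $|I|=h$ is nonzero. The hypothesis gives $h\ge1$. At a point $(\xi,0)$ of $A$, the Taylor expansion has no terms of degree below $h$. Its part of degree $h$ is

$$\sum_{|I|=h}c_I(\xi)v^I.$$

By the Schwartz–Zippel lemma, this part is nonzero with probability at least $1-\ell/q\ge1/2$. So, except with probability $2^{-t}$, the initial $Q$ belongs to $\mathbb F_q[v]$. Directional derivatives and $p$-th roots preserve this ring. The final form is then a linear combination of the coordinates $v$, and it vanishes on $A$. □

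*Proof of Theorem 1.3.* Take $j$ and $\kappa$ from Lemma 3.1. Let $e\ge1$ be the least integer for which

$$q=p^e,\qquad\beta=\kappa^e,\qquad\ell=\left\lceil\frac Ng\log_2\frac{401}{\beta}\right\rceil$$

satisfy $q\ge2\ell$. Since $\ell=O(e\Lambda^2N/g)$ and $p^e/e\ge p^{e/2}/2$, we have $e\Lambda^2=O(b)$. Consequently

$$\log(1/\beta)=O(b),\qquad\ell=O(bN/g).$$

For large enough $C_0$ this gives $\ell\le N$. Minimality of $e$ then gives $q\le2pN$.

Fix a basis $\theta_1,\dots,\theta_e$ of $\mathbb F_q$ over $\mathbb F_p$. A *lifted sample* is $\sum_i\theta_iY_i\in\mathbb F_q^N$, with the $Y_i$ independent and distributed as in Lemma 3.1. Its law is at least $\beta\,\mathrm{Unif}(\widetilde A)$, where $\widetilde A=A'\otimes\mathbb F_q$. We may therefore attach to each lifted sample an unobserved event of probability $\beta$, conditional on which it is uniform in $\widetilde A$.

Set

$$w=d+g,\qquad R=\binom{w+\ell}{\ell}-1,\qquad R_0=\binom{d+\ell}{\ell}.$$

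Using $1+x\ge2^x$ on $[0,1]$, we obtain

$$\frac{R+1}{R_0}=\prod_{i=d+1}^{w}\left(1+\frac\ell i\right)\ge\left(1+\frac\ell N\right)^g\ge\frac{401}{\beta}.$$

In particular,

$$\beta R\ge400R_0\ge200N. \tag{7}$$

**The algorithm.** Draw $t=\lceil\log_2(256N)\rceil$ lifted samples, called *anchors*, and put $K=0$. Perform $32N$ rounds as follows.

1. Choose a uniformly random linear map $\pi:\mathbb F_p^N\to\mathbb F_p^w$, and extend it to $\mathbb F_q$.
2. Draw $R$ fresh lifted samples. Solve for a nonzero polynomial $P$ of degree at most $\ell$ that vanishes at all their images under $\pi$. One exists because there are $R+1$ coefficients.
3. Apply Lemma 3.2 to $P$ and the images of the anchors. Expand the resulting form in the basis $(\theta_i)$, and take a nonzero component $z$. Add $z\circ\pi$ to $K$.

Condition on the event, of probability $\beta^t$, that all anchors come from $\mathrm{Unif}(\widetilde A)$. We bound three failure probabilities.

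**Interpolation.** Fix a round and its map $\pi$. Consider the polynomials of degree at most $\ell$ on $\pi\widetilde A$ that vanish at every sample image so far lying in $\pi\widetilde A$. They form a space of initial dimension at most $R_0$. While it is nonzero, the next sample lowers its dimension with probability at least $\beta(1-\ell/q)\ge\beta/2$.

By binomial domination, the Chernoff bound and (7), the space is still nonzero after $R$ samples with probability at most

$$\exp(-\beta R/16)\le\exp(-12N).$$

If it is zero, $P$ restricts to the zero polynomial on $\pi\widetilde A$. This holds in all rounds except with probability $32N\exp(-12N)<1/8$.

**Extraction.** The pairs $(\pi,P)$ are independent of the anchors. So Lemma 3.2 applies in each round with successful interpolation, and its failure probabilities sum to at most $32N\,2^{-t}\le1/8$. A form vanishing on $\pi\widetilde A$ has all its $\mathbb F_p$-components vanishing on $\pi A'$. Outside these two failure events, therefore, $K\le\operatorname{Ann}A'$.

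**Growth.** Suppose $\dim K\le N-w$ at the start of a round. The $w$ rows of $\pi$ are independent modulo $K$ with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. In that case $z\circ\pi\notin K$ for every nonzero $z$. The expected number of rounds needed to reach dimension $N-w$ is thus at most $4N$. By Markov's inequality, $32N$ rounds fail with probability at most $1/8$.

With probability at least $\frac58\beta^t\ge N^{-O(b)}$, we have $\dim K\ge N-d-g$ and $K\le\operatorname{Ann}A'$. Since $\operatorname{Ann}A$ has index at most $\alpha^{-2}$ in $\operatorname{Ann}A'$, this proves (3).

Each lifted sample uses $2je=O(b)$ samples of $\mu$, and $R\le(N+1)^\ell$. Constructing $\mathbb F_q$ and carrying out the algebra take time polynomial in $q$, $R$ and $N$. The resource bounds follow. □

**Remark 3.3.** The exponent $N/g$ has a counterpart in parity learning. Take $p=2$ and samples $(x,Gx+\xi)\in\mathbb F_2^{d+k}$, where $x$ is uniform, $G$ is secret, and the $k\ge4$ noise bits independently equal $1$ with probability $1/k$. This law is $1/4$-dense on the graph of $G$. Every functional annihilating the graph has bias at least $(1-2/k)^k$. A decoder with $g=\lfloor k/2\rfloor$ therefore distinguishes these samples from uniform ones. The usual method for that task, guessing error-free equations, takes time $2^{O(d/k)}\mathrm{poly}(d,k)$. This comparison concerns the decoder and is not a lower bound for quantum learners.

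## 4 Capture from a fixed label law

We need a version of stabilizer bootstrapping [2] for laws that escape only from subspaces of large codimension. We use the spectral test and the observed eigenvalues of [1]. In our version the label law stays fixed, so conditioning requires no quantum memory.

**Lemma 4.1 (Capture).** *Let $F\ge\tau$, $c\ge1$ and $0<a\le1$. Suppose a law $\lambda$ on $V$ satisfies*

$$\lambda(S\setminus T)\ge a\quad\text{whenever $T\le S$ has codimension at least $c$.} \tag{8}$$

*Given $a$ and $\tau$, there is a procedure using $O(n/a+L)$ samples of $\lambda$ and $\mathrm{poly}(n,1/a,1/\tau)$ further copies, measured with no memory. With probability at least $(a/2)^{O(L)}$, it returns a Lagrangian $H$ with $\operatorname{ind}H<p^c$. Its additional time is $\mathrm{poly}(n,p,1/a,1/\tau)$.*

*Proof.* For $U\le S$, let $P_U$ project onto the joint eigenspace of $U$ that contains $s$. Then $\operatorname{Tr}(P_U\rho)\ge\tau$. Put $\sigma_U=P_U\rho P_U/\operatorname{Tr}(P_U\rho)$. Let $f_U(x)$ be the largest outcome probability when $W_x$ is measured on $\sigma_U$, and set

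$$G_U=\{x:f_U(x)>19/20\}.$$

Call $U$ *terminal* if $\lambda(S\setminus G_U)<a/2$.

We first look for a terminal subspace. Put $J=\lfloor\log(1/\tau)/\log(20/19)\rfloor$. Draw $x_1,\dots,x_J\sim\lambda$ and a uniform $j\in\{0,\dots,J\}$. Abort unless $U=\operatorname{span}(x_1,\dots,x_j)$ is isotropic. Measure $U$ on one copy and record the eigenspace.

If a prefix span lies in $S$ and is not terminal, the next label belongs to $S\setminus G_U$, for that prefix span $U$, with probability at least $a/2$. Adding such a label multiplies $\operatorname{Tr}(P_U\rho)$ by at most $19/20$. This cannot happen $J+1$ times. Hence, with probability at least $(a/2)^J$, some prefix spans a terminal subspace of $S$. We select such a prefix and record $P_U$ with probability at least

$$\frac{\tau\,(a/2)^J}{J+1}. \tag{9}$$

Condition on this event. Draw $Q=\lceil16n/a\rceil$ new labels from $\lambda$, and put $h=\lceil3200\log(32Q)\rceil$. For each label $x$, use $\lceil2h/\tau\rceil$ fresh copies. On each copy measure $U$, and if the recorded eigenspace occurs, measure $W_x$ on that same copy. Abort if fewer than $h$ outcomes are obtained. This has probability at most $\exp(-h/4)\le1/(16Q)$.

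Estimate $f_U(x)$ by the largest frequency among the first $h$ outcomes. The Dvoretzky–Kiefer–Wolfowitz inequality [13] bounds the probability that their empirical distribution function errs by more than $1/80$ by $2\exp(-h/3200)\le1/(16Q)$. Thus, except with probability $1/8$, all $Q$ estimates exist and are accurate to $1/40$.

Retain the labels whose estimate exceeds $37/40$. On the accuracy event, these include every sampled member of $G_U$, and all of them satisfy $f_U(x)>9/10$. They commute. Indeed, spectral projectors $\Pi,\Pi'$ of noncommuting Weyl operators satisfy $\Pi\Pi'\Pi=\Pi/p$, so

$$\|\Pi+\Pi'\|\le1+p^{-1/2}<9/5.$$

Return any Lagrangian $H$ containing the retained labels, and abort if there is none.

Consider the span of the sampled members of $G_U$ as the $Q$ labels are drawn. It is isotropic, so its dimension is at most $n$. While the part of $G_U$ outside it has $\lambda$-mass above $a/2$, each draw raises its dimension with probability above $a/2$. The expected duration of this phase is at most $2n/a$. It therefore ends within $Q$ draws except with probability $1/8$.

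With conditional probability at least $3/4$, we conclude that

$$\lambda(S\setminus H)\le\lambda(S\setminus G_U)+\lambda(G_U\setminus H)<a.$$

By (8), $S\cap H$ has codimension below $c$ in $S$, and hence in $H$. Finally, $J=O(L)$ and $\tau\ge2^{-O(L)}$, so (9) gives the stated probability. □

An isotropic subspace of small index makes up for the part of each sample that the memory cannot supply.

**Lemma 4.2 (Completion).** *Let $F\ge\tau$. Suppose we are given an isotropic $M$ of dimension at least $n-m$ and a bound $\operatorname{ind}M\le\Delta$. Then a procedure with memory $m$ returns $s$ with probability at least*

$$\exp\bigl(-O(L(L+\log\Delta))\bigr).$$

*It uses $\mathrm{poly}(n,\Delta,1/\tau)$ copies and time $\mathrm{poly}(n,p,\Delta,1/\tau)$.*

*Proof.* Let $T<S$ be proper, and write a sample of $\lambda_M$ as $y+h$. With probability at least $1/\Delta$, the vector $h$ lies in $M\cap S$. It is then uniform there.

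If $M\cap S\le T$, the conditional probability that $y+h\in S\setminus T$ equals $B_\rho(S\setminus T)\ge\tau^6/6$. Otherwise it is at least $(1-1/p)B_\rho(S)\ge\tau^6/2$. Thus $\lambda_M$ satisfies (8) with $c=1$ and $a=\tau^6/(6\Delta)$.

Lemma 2.2 samples this law with memory $m$. Lemma 4.1 returns $H=S$ with probability at least $(a/2)^{O(L)}$. Measuring $H$ on one more copy then gives $s$ with probability $F\ge\tau$. □

**Repetition and validation.** Suppose a run returns $s$ with probability at least a known number $\vartheta$. Make $Q=\lceil\vartheta^{-1}\log(2/\delta)\rceil$ independent runs, assigning $|0^n\rangle$ to any run that aborts. The list contains $s$ except with probability $\delta/2$.

Estimate each candidate's overlap by measuring $\lceil2\varepsilon^{-2}\log(4Q/\delta)\rceil$ fresh copies in its stabilizer basis. By Hoeffding's inequality, all estimates are accurate to $\varepsilon/2$ except with probability $\delta/2$. Returning the candidate with the largest estimate gives a $(\tau,\varepsilon,\delta)$-learner. Validation needs no memory, so it remains to construct a single run.

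## 5 The learner with $m$ qudits of memory

Each call to the decoder supplies at least $m/2$ new directions. A few of them may lie outside $S$, so their span need not be isotropic. We restore isotropy by passing to the radical $\operatorname{rad}W=W\cap W^\perp$. To control the cost of this step, define

$$\Phi(W)=2\dim(W\cap S)-\dim W=\dim W-2\log_p\operatorname{ind}W.$$

**Lemma 5.1 (Progress survives taking the radical).** *If $U\cap K=0$, then*

$$\Phi(\operatorname{rad}(U+K))\ge\Phi(U)+\Phi(K).$$

*Proof.* Put $W=U+K$. Since $W\cap S$ contains $(U\cap S)\oplus(K\cap S)$, we have $\Phi(W)\ge\Phi(U)+\Phi(K)$.

The quotient $W/\operatorname{rad}W$ is symplectic, say of dimension $2h$. The image of $W\cap S$ in it is isotropic and has dimension at most $h$. Passing to the radical thus lowers $\dim W$ by $2h$ and lowers $\dim(W\cap S)$ by at most $h$. It does not lower $\Phi$. □

**One run.** Start with $U=0$. While $\dim U<n-m$, perform the following round, at most $\lfloor4n/m\rfloor$ times.

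1. Choose a symplectic basis $e_1,\dots,e_n,f_1,\dots,f_n$ with $U\le\operatorname{span}(e_1,\dots,e_{n-m})$. Put $M=\operatorname{span}(f_1,\dots,f_{n-m})$. Then $U\cap M^\perp=0$.
2. Apply Theorem 1.3 to the quotient sampler on $V/M$, with
$$N=n+m,\qquad d=n,\qquad g=\lfloor m/2\rfloor,\qquad\alpha=\tau^6.$$
Let $K\le M^\perp$ be the output.
3. Replace $U$ by $\operatorname{rad}(U+K)$.

Abort if $\dim U<n-m$ at the end. Otherwise apply Lemma 4.2 to $U$ with $\Delta=\tau^{-48n/m}$.

*Proof of Theorem 1.1.* The decoder's parameters satisfy $N/2\le d\le N-g$, and $(S+M)/M$ has dimension at most $d$. Also $\Lambda\le6L$ and $N/g\le6n/m$. Hence

$$b=O\bigl(L^2\log(4Ln/m)\bigr),$$

uniformly in $p$. For large enough $C$, the hypothesis on $m$ gives both $g\ge C_0b$ and $24\log_p(1/\tau)\le m/4$.

Each call uses fresh copies. It therefore succeeds with probability at least $n^{-O(b)}$, conditional on the earlier rounds. All calls made succeed with probability at least $n^{-O(bn/m)}\ge n^{-O(E)}$.

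On this event, (3) and (6) give $\dim K\ge m/2$ and $\operatorname{ind}K\le\tau^{-12}$ in each round. So $\Phi(K)\ge m/4$. Step 1 ensures $U\cap K=0$. After $i$ rounds, Lemma 5.1 and the properties of the index give

$$\dim U\ge\Phi(U)\ge im/4,\qquad\operatorname{ind}U\le\tau^{-12i}.$$

The loop therefore reaches $\dim U\ge n-m$ within its cap, with $\operatorname{ind}U\le\Delta$. The space $U$ is isotropic by construction.

Since $\log\Delta=O(Ln/m)$, completion returns $s$ with probability at least $\exp(-O(L^2n/m))$. The whole run succeeds with probability at least $n^{-O(E)}$. It uses memory $m$, at most $n^{O(E)}$ copies, and time $n^{O(E)}\mathrm{poly}(p)$. Repetition and validation give (1) and the time bound. □

## 6 A short walk and the learner without memory

With no memory, Lemma 2.2 requires $M$ to be Lagrangian. The codimension of $(S+M)/M$ in $V/M$ is then $\dim(M\cap S)$. For a random $M$ this is typically bounded, which is too small for the decoder.

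The update of Bittel et al. [5] can raise this dimension by one. In our notation, it draws $v\sim\lambda_M$ and replaces $M$ by

$$M'=(M\cap v^\perp)+\operatorname{span}(v). \tag{10}$$

The result is again Lagrangian. At low overlap most updates may be harmful. We will require only $k\approx\sqrt n$ consecutive good updates before using the decoder.

**Lemma 6.1 (A walk avoiding a subspace).** *Let $F\ge\tau$, and let $T\le S$ have codimension at least $k$. Start at a uniformly random Lagrangian and apply (10) $k$ times. With probability at least $\frac13(\tau^6/(6p))^k$, the resulting $M$ satisfies*

$$\dim(M\cap S)=k,\qquad M\cap T=0.$$

*Proof.* There are $\prod_{i=1}^n(p^i+1)$ Lagrangians, of which $p^{n(n+1)/2}$ meet $S$ trivially. The initial one does so with probability $\prod_{i=1}^n(1+p^{-i})^{-1}>1/3$.

Suppose that $\dim(M\cap S)=i<k$ and $M\cap T=0$. Then $T'=T+(M\cap S)$ is a proper subspace of $S$. Write $v=y+h$ as in the definition of $\lambda_M$. By (5), $y\in S\setminus T'$ with probability at least $\tau^6/6$.

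Such a $y$ is outside $M=M^\perp$, so $[y,h]=0$ with conditional probability $1/p$. On these events, $h$ belongs to $M\cap y^\perp=M\cap v^\perp$. Therefore

$$M'=(M\cap y^\perp)+\operatorname{span}(y).$$

Since $y\in S$, we have $M\cap S\le y^\perp$. It follows that $M'\cap S=(M\cap S)\oplus\operatorname{span}(y)$. This space has dimension $i+1$. It meets $T$ trivially because $y\notin T'$. Induction proves the lemma. □

*Proof of Theorem 1.2.* Put $u=1+\log_pn$ and $k=\lceil u\sqrt n\rceil$. Define a law $\lambda$ by the following experiment, which needs no memory.

1. Run the walk for $k$ steps to obtain $M$.
2. Apply Theorem 1.3 to the quotient sampler on $V/M$, with
$$N=n,\qquad d=n-k,\qquad g=\lfloor k/2\rfloor,\qquad\alpha=\tau^6.$$
3. Return a uniform element of its output $K\le M^\perp=M$.

The hypothesis $n\ge CL^4$ gives $b=O(L^2u)$. For large enough $C$ it also gives

$$k\le n/2,\qquad g\ge C_0b,\qquad k/2>12\log_p(1/\tau).$$

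So the decoder's parameters are admissible. Since $bn/g=O(L^2\sqrt n)$, one sample of $\lambda$ costs $n^{O(L^2\sqrt n)}\mathrm{poly}(p)$.

Fix $T\le S$ of codimension at least $k$. On the event of Lemma 6.1, the space $(S+M)/M$ has dimension $d$. With conditional probability at least $n^{-O(b)}$, the decoder then gives $\dim K\ge k/2$ and $\operatorname{ind}K\le\tau^{-12}$.

In particular $K\cap S\ne0$. A uniform element of $K$ is a nonzero member of $S$ with probability at least $\tau^{12}/2$. Such an element is outside $T$, because $M\cap T=0$. Hence (8) holds with $c=k$ and

$$a=\frac{\tau^{12}}6\left(\frac{\tau^6}{6p}\right)^kn^{-O(b)}.$$

Using $u\log p=\log(np)$ and $L\log n=O(\sqrt n)$, we find

$$\log(1/a)=O\bigl(k(L+\log p)+b\log n\bigr)=O\bigl(L\sqrt n\log(np)\bigr).$$

One run applies Lemma 4.1 to $\lambda$. It then applies Lemma 4.2 to the resulting Lagrangian, with $m=0$ and $\Delta=p^k$. The first stage gives index below $p^k$ with probability at least $(np)^{-O(L^2\sqrt n)}$. Conditional on this, the second returns $s$ with probability at least $(np)^{-O(L^2\sqrt n)}$. Both stages cost at most $(np)^{O(L^2\sqrt n)}$. Repetition and validation prove (2). □

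**Corollary 6.2 (Unknown optimum and tolerant testing).** *Put $\tau=\varepsilon$, and assume the size hypothesis of Theorem 1.1 or Theorem 1.2. With the memory and resources of that theorem, and with no promise on $\rho$, one can estimate $F$ to additive error $\varepsilon$ and return a stabilizer state of overlap at least $F-\varepsilon$, with probability at least $1-\delta$.*

*In particular, fix $\gamma>0$ and $0\le f_0<f_1\le1$. For large $n$, one can distinguish $F\ge f_1$ from $F\le f_0$ with memory $\gamma n$ in time $\mathrm{poly}(n,p)$.*

*Proof.* Run the learner and also report its largest validation estimate. If $F\ge\varepsilon$, the list contains $s$ on the success event, and the estimate is within $\varepsilon/2$ of $F$. If $F<\varepsilon$, any output state meets the guarantee. Accurate validation then puts the estimate in $[0,F+\varepsilon/2]$, which is within $\varepsilon$ of $F$. For testing, take $\varepsilon=(f_1-f_0)/3$. □

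## 7 Scope, attribution and verification

Corollary 6.2 answers the efficiency question of [4, Section 1.5] for all constant thresholds whenever the memory is a constant fraction of a copy. The degree of the polynomial grows as the memory fraction or the overlap decreases. When a whole copy can be stored, the bounds of [1, 2] are better than those stated in Theorem 1.1. Above overlap $\sqrt{2/3}$, the qubit learner of [5] is better.

We have not obtained polynomial time at every constant overlap with $o(n)$ memory. We also prove no computational lower bound for learning, so the optimality of the exponent $\min\{n/m,\sqrt n\}$ remains open.

The weighted measurements [1, 12], partial Bell sampling [4], the escape bounds [1, 2], bootstrapping [2] and the update (10) [5] come from earlier work. The classical antecedents of the decoder are listed in Section 1. The new steps are the decoder for dense laws with arbitrary outliers, its application to quotient samples, the assembly of its outputs through the potential $\Phi$, and its combination with a truncated walk.

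All arguments are analytic, and no claim rests on a computation. Apart from standard stabilizer facts and standard algebraic and probabilistic inequalities, the only imported theorem is the odd-prime escape bound quoted in the proof of Lemma 2.1.
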